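# Randomly Initialized Joint Diagonalization Can Fail with Overwhelming Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient descent, and the Jacobi method with any positive pivot threshold, can fail to diagonalize commuting symmetric $n\times n$ matrices with probability $1-e^{-cn}$ over a uniformly random start. We also show that a local minimum of this problem can be nearly as bad as the global maximum. The proof builds a rigid orthogonal matrix on a quotient of the hypercube and makes the algorithm face many independent copies of it.

## 1 Introduction

Joint diagonalization is the computational core of blind source separation [2] and of several moment methods for latent-variable models [12]. The problem is non-convex, yet local search is remarkably reliable on it. Kuleshov, Chaganty and Liang [12], for instance, ran their method from 1000 random starting points on each of their crowdsourcing datasets and always reached the same solution. Whether this success is guaranteed has remained open, even for matrices that commute exactly [6]. This paper shows that it is not, and that random restarts do not repair the failure.

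More precisely, let $A_k$ be commuting real symmetric $n\times n$ matrices, and consider
$$
\min_{W\in O(n)} f(W),\qquad f(W)=\sum_k\big\|\operatorname{off}(WA_kW^T)\big\|^2, \tag{1}
$$
where $\operatorname{off}$ sets the diagonal to zero. The minimum is $0$, attained when the rows of $W$ are common eigenvectors. We prove:

> There are families of a bounded number of commuting matrices on which local search, started from a uniformly random orthogonal matrix, misses a constant fraction of the eigenvectors with probability at least $1-e^{-cn}$. There are also families with a strict local minimum at which an arbitrarily large share of the energy is off the diagonal.

By local search we mean gradient descent with a small step size, or the Jacobi method with any relative threshold $\delta\in(0,1]$. The latter skips a rotation whose gain is less than $\delta$ times the best available gain. It includes greedy pivoting, as well as cyclic sweeps that omit only negligible rotations. For sweeps with no threshold at all, we prove failure with positive probability.

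### 1.1 Related work

The Jacobi method for (1) is due to Bunse-Gerstner, Byers and Mehrmann [3], who proved local quadratic convergence for commuting pairs. Cardoso and Souloumiac [4] gave the optimal angles in closed form. Later work guarantees convergence to stationary points, using pivot thresholds or proximal terms [8, 15, 18]. He and Kressner [6] observe that none of the existing results gives convergence to a global minimizer. They also show that diagonalizing a random linear combination solves nearly commuting instances, so the obstacle found here is specific to local search.

One important case is benign. When $A_k=e_ke_k^T$ for $k=1,\dots,n$, problem (1) maximizes the entrywise $\ell_4$ norm, and D. Jin [10] shows that its only local optima are the signed permutations.

Our two theorems have the same form as those of C. Jin et al. [9] for Gaussian mixtures, and we borrow their idea of amplifying a trap with well-separated copies. The difficulty here is that every row of a random orthogonal matrix is spread over all the copies, so independence has to come from the dynamics. For gradient descent, this step uses the saddle avoidance theorem of Lee et al. [13, 14].

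The construction starts from Huang's orthogonal signing of the hypercube [7], in its algebraic form [11]. Quotients of this signing by doubly even codes are known as adinkras [5]. We divide by a larger group, which also permutes the coordinates.

### 1.2 Organization

Section 2 defines the algorithms. Section 3 explains how a trap arises and why it can be amplified. Section 4 states and proves the results, and Section 5 discusses their limits.

## 2 Preliminaries

Matrix norms are Frobenius norms, and $O(n)$ carries the induced metric. The starting point $W_0$ is Haar distributed. By invariance of Haar measure, we may take a commuting family to be diagonal. The *label* of the eigenvector $e_j$ is then the vector $\lambda_j=((A_k)_{jj})_k$, and
$$
f(W)=\sum_j|\lambda_j|^2-\sum_i|d_i(W)|^2,\qquad d_i(W)=\sum_jW_{ij}^2\lambda_j. \tag{2}
$$

The algorithms make sense for any symmetric matrices. For a pair of rows $p<q$, write $a^{(k)}=WA_kW^T$ and
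$$
H_{pq}=\sum_k\big(a^{(k)}_{pp}-a^{(k)}_{qq}+2\mathrm i\,a^{(k)}_{pq}\big)^2 .
$$
Rotating these two rows through an angle $\theta$ gives
$$
f=\text{const}-\tfrac14\operatorname{Re}\big(e^{-4\mathrm i\theta}H_{pq}\big). \tag{3}
$$
The *Jacobi rotation* uses $\theta=\frac14\arg H_{pq}\in(-\frac\pi4,\frac\pi4]$, with $\arg 0=0$. It lowers $f$ by the *gain* $\Delta_{pq}=\frac14(|H_{pq}|-\operatorname{Re}H_{pq})$. Moreover, $f$ is non-increasing along the whole arc from $0$ to $\theta$. For a single matrix, the rotation annihilates $a_{pq}$ and the gain is $2a_{pq}^2$.

**Definition 2.1 (Local search).**

1. A *schedule* is a fixed sequence of pairs in which every pair occurs infinitely often. The *Jacobi method with threshold $\delta$* follows a schedule, and rotates the current pair $(p,q)$ if and only if $\Delta_{pq}\ge\delta\Delta_{p'q'}$ for all other pairs.
2. *Gradient descent* with step size $\alpha$ is the iteration $W_{t+1}=\operatorname{Exp}_{W_t}(-\alpha\operatorname{grad}f(W_t))$.

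**Definition 2.2 (Missed eigenvector).** A run *$\eta$-misses* $e_j$ if $\max_i|(W_t)_{ij}|\le\eta$ for all large $t$.

## 3 Intuition

Suppose that each row of an orthogonal matrix $W^*$ has exactly $w$ nonzero entries, all equal to $\pm w^{-1/2}$. Suppose also that $C_{ij}=\langle d_i(W^*),\lambda_j\rangle$ takes a single value $C^*$ on the support of $W^*$. Then $|d_i(W^*)|^2=C^*$. Expanding the squares in (2) and using $\sum_jW_{ij}^2=1$ gives the exact identity
$$
f(W)-f(W^*)=2\sum_{W^*_{ij}=0}(C^*-C_{ij})W_{ij}^2\;-\;\sum_i|d_i(W)-d_i(W^*)|^2. \tag{4}
$$
If $C_{ij}<C^*$ off the support, the first term charges for leaving the support. The second term rewards moving mass within it. A trap therefore needs a *rigid* matrix, whose nonzero entries cannot change unless its zero entries change too.

The signed hypercube $w^{-1/2}\sum_ug_u$, built from anticommuting involutions $g_u$, is not rigid. Indeed, $\sum_uc_ug_u$ is orthogonal for every unit vector $c$. Deformations that vary slowly over the cube are also cheap. We remove the slowly varying deformations by taking a quotient by a code, and the constant ones by identifying the coordinate directions with each other.

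A single trap may have a tiny basin. To amplify it, take $N$ copies at a small scale $\varepsilon$, and add one matrix $A_0$ that only distinguishes the copies. At first the algorithm sees only $A_0$, and it finds the $N$ eigenspaces. Since $A_0$ has no preferred basis inside an eigenspace, the $N$ bases it arrives at are independent and uniformly random. Each one then falls into its own trap with a fixed probability.

Two points need care. The Jacobi step is discontinuous at ties, so the small matrices could influence the first phase. Also, the copies keep interacting, and the decrease of $f$ in one could pay for an escape in another. Section 4 rules out both possibilities.

## 4 Main Results

**Theorem 4.1.** *For every $\eta>0$ there are an integer $m$ and a constant $c>0$ with the following property. For every multiple $n$ of $m$, there are diagonal $n\times n$ matrices $A_0,\dots,A_m$ with distinct labels such that the statement below holds.*

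*Fix either the Jacobi method with any schedule and any threshold $\delta\in(0,1]$, or gradient descent with a sufficiently small step size. Let $\varepsilon>0$ be sufficiently small, and run the method on any symmetric matrices within $\varepsilon^3$ of*
$$
A_0,\ \varepsilon A_1,\ \dots,\ \varepsilon A_m .
$$
*Then, with probability at least $1-e^{-cn}$, it $\eta$-misses at least $cn$ of the vectors $e_j$.*

That is, the method fails on the exactly commuting family and on all sufficiently accurate estimates of it. The building block is our second result.

**Theorem 4.2.** *For every $\eta>0$ there are an integer $m$ and diagonal $m\times m$ matrices $B_1,\dots,B_m$ with distinct labels whose objective (1), denoted $\varphi$, has a critical point $W^*$ with positive definite Hessian and*
$$
\varphi(W^*)\ge(1-\eta)\sum_k\|B_k\|^2,\qquad \max_{i,j}|W^*_{ij}|\le\eta .
$$

**Remark 4.3.** By (2), $\varphi\le\sum_k\|B_k\|^2$ everywhere. This local minimum is therefore within a factor $1-\eta$ of the global maximum, although the global minimum is zero.

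We prove Theorem 4.2 below. First we use it, with $\eta/3$ in place of $\eta$, to set up the proof of Theorem 4.1.

Put $\varphi^*=\varphi(W^*)$. Choose a closed ball around $W^*$, of radius at most $\eta/3$, on which $\varphi\ge\varphi^*$ and $W^*$ is the only critical point. Choose $h>0$ so that $\varphi>\varphi^*+h$ on its boundary. For $0<a\le h$, let $T_a$ be the part of the ball where $\varphi<\varphi^*+a$. A continuous path that starts in $T_h$ and keeps $\varphi<\varphi^*+h$ cannot leave $T_h$. By compactness, both $\|\operatorname{grad}\varphi\|$ and the largest Jacobi gain of $\varphi$ are bounded away from zero on the *shell* $T_h\setminus T_{h/2}$.

For $n=Nm$, define
$$
A_0=\operatorname{diag}(I_m,2I_m,\dots,NI_m),\qquad A_k=\operatorname{diag}(B_k,\dots,B_k)\quad(1\le k\le m).
$$
Let $f_0$ be the objective for $A_0$ alone. Near the zero set of $f_0$, the rows of $W$ split into $N$ groups of size $m$, one for each eigenspace of $A_0$. There we have tubular coordinates
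$$
W=P\,U\,e^{X},\qquad U=\operatorname{diag}(U_1,\dots,U_N)\in O(m)^N. \tag{5}
$$
Here $P$ is a permutation that preserves the order within each group, and $X$ is small and antisymmetric with zero diagonal blocks.

For any block diagonal $M$, the diagonal blocks of $e^XMe^{-X}$ differ from those of $M$ by $O(\|X\|^2)$. Its other blocks equal $[X,M]+O(\|X\|^2)$. In particular, $f_0\asymp\|X\|^2$.

**Proposition 4.4.** *Run the method on the input $(A_0,0,\dots,0)$. For almost every $W_0$:*

1. *$f_0(W_t)\to0$.*
2. *If $f_0(W_{t'})>0$ for all $t'<t$, then $W_t$, as a function of the input matrices, is continuous at this input.*

**Proposition 4.5.** *There is an $x_0>0$ such that the following holds for all small $\varepsilon$ and all inputs allowed in Theorem 4.1. If some iterate has $\|X\|<x_0$ and $U_b\in T_{h/4}$, then all later iterates have $\|X\|\le\eta/3$ and $U_b\in T_h$.*

*Proof of Theorem 4.1.* In the run of Proposition 4.4, let $\tau$ be the first time at which $W_t$ has the form (5) with $\|X\|<x_0$. This time is finite almost surely.

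Replace $W_0$ by $W_0V$, where $V\in O(m)^N$. This does not change the law of $W_0$. Since $V$ commutes with $A_0$, it replaces every $W_t$ by $W_tV$. Moreover,
$$
PUe^XV=P(UV)e^{V^TXV},
$$
so $\tau$ is unchanged. The law of $U$ at time $\tau$ is therefore right invariant. In other words, $U_1,\dots,U_N$ are independent and Haar distributed.

Let $p_0>0$ be the Haar measure of $T_{h/4}$. Let $\mathcal O$ be the open set on which $\|X\|<x_0$ and at least $p_0N/2$ of the $U_b$ lie in $T_{h/4}$. The Chernoff bound gives
$$
\Pr(W_\tau\in\mathcal O)\ge1-e^{-p_0N/8}.
$$

Now take any sequence of allowed inputs with $\varepsilon\to0$. By Proposition 4.4, their iterates at the same time $\tau$ converge almost surely to $W_\tau$. By Fatou's lemma, for all small $\varepsilon$ and all allowed inputs, the run visits $\mathcal O$ with probability at least $1-e^{-p_0N/9}$.

On this event, Proposition 4.5 keeps at least $p_0N/2$ blocks in $T_h$ forever. In the columns of such a block, every entry of $W_t$ has magnitude at most $\eta/3+\eta/3+\eta/3$. The theorem follows with $c=p_0/(9m)$. $\square$

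### 4.1 Proof of Theorem 4.2

Fix $s\ge2$ so that $\kappa=2^{s+1}$ satisfies $4/\kappa<\eta$. Let $w=2^r$ with $r$ large. All $o(1)$ terms refer to $r\to\infty$ with $s$ fixed.

Identify the $w$-dimensional cube $\mathcal Q$ with the set of functions $x:\mathbb F_2^r\to\mathbb F_2$. Write $|x|$ for Hamming weight and $1_u$ for the indicator of $u\in\mathbb F_2^r$. Let $\mathrm{RM}(j)$ be the Reed–Muller code of polynomials of degree at most $j$. We use three standard facts [16, Ch. 13]:

- Nonzero words of $\mathrm{RM}(s)$ have weight at least $w/2^s$.
- Nonzero words of $\mathrm{RM}(s)^\perp$ have weight at least $\kappa$.
- A polynomial of degree less than $D$ takes the value $1$ an even number of times on any $D$-dimensional affine space.

**Step 1: a group of symmetries.** Let $F_i=\{i-1,i,\dots,i+s-1\}$, with indices modulo $r$. For $a\in\mathbb F_2^r$, put
$$
v_a(u)=\sum_ia_i\prod_{j\in F_i}u_j,\qquad (S_ax)(u)=x(u+a).
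$$
Let $\Gamma$ consist of the cube isometries
$$
\gamma_{a,v}:x\mapsto S_ax+v,\qquad v\in v_a+\mathrm{RM}(s).
$$
This is a group, since $S_av_{a'}\in v_{a'}+\mathrm{RM}(s)$. Its order is $2^{O(r^s)}$. It preserves the parity of $|x|$ and permutes the $w$ edge directions transitively. We claim that
$$
|x+\gamma x|\ge w/\kappa\qquad\text{for all }x\text{ and all }\gamma\ne1. \tag{6}
$$

For $a=0$, this follows from the first fact. For $a\ne0$, the square $\gamma_{a,v}^2$ is translation by $v+S_av\in\mathrm{RM}(s)$. The degree-$s$ part of this polynomial is
$$
\sum_i\sum_{j\in F_i}a_ia_j\prod_{l\in F_i\setminus\{j\}}u_l .
$$
The set $F_i\setminus\{i\}$ contains both endpoints of $F_i$, so it lies in no other $F_{i'}$. Its monomial therefore has coefficient $a_i$, and $v+S_av\ne0$. Hence $\gamma^2$ moves every point by at least $2w/\kappa$. The triangle inequality gives (6).

**Step 2: the matrix $W^*$.** Consider the real Clifford algebra with anticommuting generators $g_u$, $u\in\mathbb F_2^r$, satisfying $g_u^2=1$. Let $E_x$ be the product, in lexicographic order, of the $g_u$ with $x(u)=1$. Declare the $E_x$ orthonormal.

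Left multiplication $L$ by $w^{-1/2}\sum_ug_u$ is symmetric and satisfies $L^2=I$. Its entries are $\pm w^{-1/2}$ on the edges of $\mathcal Q$ and zero elsewhere.

Let $\beta_a$ be the algebra automorphism $g_u\mapsto g_{u+a}$. For $v,v'\in\mathrm{RM}(s+1)$ we have
$$
E_vE_{v'}=E_{v+v'},\qquad \beta_a(E_v)=E_{S_av}. \tag{7}
$$
Only the signs need checking. Partition the pairs $u>u'$ according to the first coordinate $j$ in which they differ. Each part $\mathcal P_j$ is an affine space of dimension at least $r-1>2s+2$. By the third fact, it contains an even number of pairs with $v(u)v'(u')=1$. The first sign in (7) is determined by the parity of this count over all $j$. The second is determined by the same count with $v'=v$, over those $j$ with $a_j=1$. Both signs are positive.

By (7), the maps $\pi(\gamma_{a,v}):y\mapsto\beta_a(y)E_v$ form a representation of $\Gamma$. They send $E_x$ to $\pm E_{\gamma x}$ and commute with $L$. Since $\Gamma$ acts freely on $\mathcal Q$, the invariant subspace has the orthonormal basis $|\Gamma|^{-1/2}\sum_\gamma\pi(\gamma)E_x$, with one $x$ from each orbit.

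Let $W^*$ be the block of $L$ on this subspace that maps even orbits (columns) to odd orbits (rows). It is orthogonal, of size $m=2^{w-1}/|\Gamma|$. By (6), its entries are $\pm w^{-1/2}$ on the edges of the $w$-regular graph $\mathcal Q/\Gamma$ and zero elsewhere. Also by (6), every closed walk of length at most six in this graph lifts to a closed walk in $\mathcal Q$.

**Step 3: rigidity.** Let $Y$ be tangent to $O(m)$ at $W^*$. Split it as $Y=Y_{\rm on}+Y_{\rm off}$ according to the support of $W^*$. We show that
$$
\|Y_{\rm off}\|^2\ge\frac\kappa w\,\|Y_{\rm on}\|^2. \tag{8}
$$

Write $(Y_{\rm on})_{ij}=z_{ij}W^*_{ij}$, so that $z$ is a function on edges. Both $YW^{*T}$ and $W^{*T}Y$ are antisymmetric. Hence $\sum_jz_{ij}=0$ for every $i$. Moreover, each of the matrices
$$
R_1=Y_{\rm on}W^{*T}+W^*Y_{\rm on}^T,\qquad R_2=W^{*T}Y_{\rm on}+Y_{\rm on}^TW^*
$$
has norm at most $2\|Y_{\rm off}\|$.

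Consider a square of the graph, with rows $i,i'$ and columns $j,j'$. These rows have no other common neighbors, and neither do these columns. Orthogonality forces the product of the four entries of $W^*$ to be negative. Put $D_1=z_{ij}-z_{i'j'}$ and $D_2=z_{i'j}-z_{ij'}$, the differences across opposite edges. Then
$$
(R_1)_{ii'}=\pm\frac{D_1+D_2}{w},\qquad (R_2)_{jj'}=\pm\frac{D_1-D_2}{w}.
$$
Each of these entries occurs twice in its symmetric matrix, so
$$
8\|Y_{\rm off}\|^2\ge\frac4{w^2}\sum_{\text{squares}}(D_1^2+D_2^2). \tag{9}
$$

Lift $z$ to $\mathcal Q$, and let $z_u(x)$ be its value on the edge $\{x,x+1_u\}$. All the $z_u$ have the same mean, because $\Gamma$ is transitive on directions. This mean is zero, because the row sums vanish.

Each $z_u$ is invariant under translation by $\mathrm{RM}(s)$, so its Fourier transform is supported on $\mathrm{RM}(s)^\perp$. All its frequencies therefore have weight at least $\kappa$. With $x$ uniform on $\mathcal Q$, Parseval's identity gives
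$$
\sum_{\text{squares}}(D_1^2+D_2^2)=\frac m2\sum_{u,u'}\mathbb E\big(z_u(x)-z_u(x+1_{u'})\big)^2\ge2\kappa m\sum_u\mathbb E z_u^2=2\kappa w\|Y_{\rm on}\|^2 .
$$
Together with (9), this proves (8).

**Step 4: the labels.** Put $\rho=\sqrt{4/\kappa}<1$. The kernel $\rho^{|x+y|}$ on $\mathcal Q$ is $\Gamma$-invariant. It is positive semidefinite, being a tensor power of a positive definite $2\times2$ matrix. Hence
$$
G_0([x],[y])=\sum_{\gamma\in\Gamma}\rho^{|x+\gamma y|}
$$
is positive semidefinite on the even orbits. By (6), at most one term has exponent below $w/(2\kappa)$. So $G_0$ differs entrywise from $\rho^{\operatorname{dist}}$ by at most $\nu=|\Gamma|\rho^{w/(2\kappa)}$, and $w^2\nu=o(1)$.

Obtain $G$ from $G_0$ by setting the entries at distance two to $\rho^2$ and the diagonal entries to $1+w^2\nu$. The difference $G-G_0$ is strictly diagonally dominant with positive diagonal, so $G\succ0$. Let $\lambda_1,\dots,\lambda_m\in\mathbb R^m$ have Gram matrix $G$. These labels are distinct, and they define $B_1,\dots,B_m$.

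Now $C_{ij}=\frac1w\sum_{l\sim i}G_{lj}$. On the support of $W^*$, this equals the constant
$$
C^*=\frac{1+w^2\nu+(w-1)\rho^2}{w}=\rho^2+o(1).
$$
Off the support, at most three neighbors of $i$ are at distance two from $j$, and the rest are at distance at least four. Thus $C_{ij}\le\rho^4+o(1)$, uniformly.

Identity (4) applies and shows that $W^*$ is critical. The derivative of $d_i$ in direction $Y$ is $\dot d_i=\frac2w\sum_jz_{ij}\lambda_j$. The neighbors of $i$ are pairwise at distance two and $\sum_jz_{ij}=0$, so
$$
\sum_i|\dot d_i|^2=\frac4w\big(1-\rho^2+o(1)\big)\|Y_{\rm on}\|^2\le\rho^2\big(1-\rho^2+o(1)\big)\|Y_{\rm off}\|^2,
$$
where we used (8). The quadratic term of (4) is therefore at least
$$
\big(2\rho^2(1-\rho^2)-\rho^2(1-\rho^2)-o(1)\big)\|Y_{\rm off}\|^2 .
$$
For large $r$, this is positive for every $Y\ne0$, again by (8).

Finally, (2) gives
$$
\frac{\varphi(W^*)}{\sum_k\|B_k\|^2}=1-\frac{C^*}{1+w^2\nu}=1-\frac4\kappa-o(1),
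$$
and $\max|W^*_{ij}|=w^{-1/2}\to0$. $\square$

### 4.2 Proof of Proposition 4.4

Throughout, $a=WA_0W^T$.

**Gradient descent.** Part 2 is immediate. For part 1 we use two known results about gradient descent with a sufficiently small step size on a compact manifold.

- If the manifold, metric and objective are analytic, every run converges to a critical point, by the Łojasiewicz argument of [1].
- The starting points whose runs converge to a critical point with a negative Hessian eigenvalue form a null set. This is the theorem of [13], in the form of [14, Theorem 2], which allows manifolds and non-isolated critical points.

Suppose a critical point of $f_0$ has $a_{pq}\neq0$. By (3), $H_{pq}$ is real, so $a_{pp}=a_{qq}$ and $H_{pq}<0$. The second derivative along this rotation is then negative. Hence the limit satisfies $f_0=0$ almost surely.

**The Jacobi method.** Some pair has $2a_{pq}^2\ge f_0/n^2$. Every executed rotation thus multiplies $f_0$ by at most $1-\delta/n^2$. Rotations keep being executed, because a best pair is always eventually scheduled. This proves part 1.

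For part 2, it suffices to show that almost surely every iterate satisfies
$$
a_{pq}\ne0\quad\Longrightarrow\quad a_{pp}\ne a_{qq}\ \text{ and }\ a_{pq}^2\ne\delta a_{p'q'}^2\ \text{ for all other pairs}. \tag{10}
$$
Indeed, while $f_0>0$, the decision to rotate is then made by a strict inequality. For an executed rotation, $H_{pq}\notin(-\infty,0]$, so the angle is continuous too.

Exact rotations collapse a dimension, so we cannot prove (10) by pulling back null sets. Instead we check it at an infinitesimal generic point.

Changing the sign of a column of $W_0$ does not affect $a$, so assume $\det W_0=1$. Almost surely,
$$
W_0=(I+\Omega)(I-\Omega)^{-1},
$$
where $\Omega$ is antisymmetric and the entries $\Omega_{ij}$, $i<j$, are algebraically independent over $\mathbb Q(\delta)$.

Let $\mathbb L$ be the field of real Hahn series in variables $y_{ij}$, $i<j$, with integer exponent vectors ordered lexicographically. Its valuation is the least exponent of a series. Any real power series can be evaluated at an element of positive valuation [17]. The entries of all iterates are algebraic over $\mathbb Q(\delta,\Omega)$. So the substitution $\Omega_{ij}\mapsto y_{ij}$ extends to an embedding $\iota$ of the field they generate into the algebraic closure of $\mathbb L$, fixing $\delta$. It is enough to verify (10) for $\iota(W_t)$.

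Each $\sigma\in\{\pm1\}^n$ acts on $\mathbb L$ by $y_{ij}\mapsto\sigma_i\sigma_jy_{ij}$. Say that an element has *type $ij$* if every $\sigma$ multiplies it by $\sigma_i\sigma_j$. The leading monomial determines this sign character. Hence nonzero elements whose types are different unordered pairs of distinct indices have different valuations.

Call an orthogonal matrix $V$ over $\mathbb L$ *graded* if each $V_{ij}$ has type $ij$ and every entry of $V-I$ has positive valuation. The matrix $\iota(W_0)$ is graded.

Let $V$ be graded, put $a=VA_0V^T$, and suppose $a_{pq}\ne0$. Since $a_{pq}$ has type $pq$, the second conclusion of (10) holds. We claim that
$$
\operatorname{val}(a_{pp}-a_{qq})<\operatorname{val}(a_{pq}), \tag{11}
$$
which gives the first conclusion.

If $p$ and $q$ lie in different blocks of $A_0$, the left side is zero and the right side is positive. If both lie in block $b$, then
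$$
a_{pp}-a_{qq}=\sum_l\big((A_0)_{ll}-b\big)(V_{pl}^2-V_{ql}^2),\qquad a_{pq}=\sum_l\big((A_0)_{ll}-b\big)V_{pl}V_{ql},
$$
where $l$ runs over the indices outside that block. The nonzero entries $V_{pl},V_{ql}$ in these sums have pairwise different valuations. If the least one is $v$, the first sum has valuation exactly $2v$, and the second has larger valuation. This proves (11).

By (11), the power series for $\cos\theta$ and $\sin\theta$, with
$$
\theta=\tfrac12\arctan\frac{2a_{pq}}{a_{pp}-a_{qq}},
$$
define elements of $\mathbb L$. The cosine is fixed by every $\sigma$, and the sine has type $pq$ and positive valuation. This rotation annihilates $a_{pq}$ and leaves $V$ graded.

Over any extension field, the equations for an annihilating rotation,
$$
x^2+y^2=1,\qquad (x^2-y^2)a_{pq}=xy(a_{pp}-a_{qq}),
$$
have at most four solutions. These are the rotation above composed with quarter turns. By induction, every $\iota(W_t)$ is graded up to a signed permutation of its rows. Such permutations do not affect (10). $\square$

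### 4.3 Proof of Proposition 4.5

In this proof, $c_1$ and $C$ are positive constants that may change from line to line. They may depend on $n$, $\delta$ and $\eta$, but not on $\varepsilon$ or $x_0$. We take $x_0$ small and then $\varepsilon$ small. The objective is
$$
f=f_0+\varepsilon^2f_1+O(\varepsilon^3)\quad\text{in }C^1,
$$
where $f_1$ is the objective for $A_1,\dots,A_m$. At $X=0$ we have $f_1=\sum_b\varphi(U_b)$.

**Gradient descent.** First omit the $O(\varepsilon^3)$ term. The update preserves $\{X=0\}$. There it performs a gradient step for $\varphi$, of size $\alpha\varepsilon^2$, in each block.

The update is smooth in $(U,X,\alpha,\varepsilon^2)$ and is the identity at $\alpha=0$. It therefore has the form $X'=X-\alpha\mathcal MX$, with an operator $\mathcal M$ that is continuous in these variables. At $X=0$ and $\alpha=\varepsilon=0$, this operator is the Hessian of $f_0$ in $X$, which is positive definite. Restoring the omitted term, and counting time from the given iterate, we obtain
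$$
\|X_t\|\le(1-c_1\alpha)^tx_0+C\varepsilon^3 .
$$

Likewise, $U_b$ makes its gradient step for $\varphi$, along which $\varphi$ does not increase, followed by a displacement of at most
$$
C\alpha(1-c_1\alpha)^tx_0+C\alpha\varepsilon^3 .
$$
The first terms sum to at most $Cx_0$. In the shell, the gradient step lowers $\varphi$ by at least $c_1\alpha\varepsilon^2$, which absorbs the second term. Hence at all times
$$
\varphi(U_b)\le\varphi^*+h/2+C(x_0+\varepsilon^3)<\varphi^*+h .
$$

**The Jacobi method.** Call a pair of rows *inner* if both belong to the same group, and *outer* otherwise. Write $a=WA_0W^T$.

An outer pair has $|a_{pp}-a_{qq}|\ge1/2$ and $a_{pq}=O(\|X\|)$, so its Jacobi angle is $O(\|X\|+\varepsilon^2)$. An inner pair has $a_{pq}=O(\|X\|^2)$. Its rotation changes one block of $U$ and leaves $P$ and $X$ fixed. We distinguish two stages, using a large constant $K$.

*While $f_0\ge K\varepsilon^2$.* Since $|f-f_0|\le C\varepsilon^2$, we have $\Delta_{pq}=2a_{pq}^2+O(\varepsilon^2)$. Some pair has $2a_{pq}^2\ge f_0/n^2$. So every executed rotation has $a_{pq}^2\ge c_1f_0$ and multiplies $f_0$ by at most $1-c_1$.

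Inner pairs have $a_{pq}^2=O(f_0^2)$, so they are skipped. The executed angles are $O(\sqrt{f_0})$, and they sum to at most $Cx_0$. Thus $\|X\|\le Cx_0$ and $U_b\in T_{h/2}$ up to and including the end of this stage.

*Once $f_0<K\varepsilon^2$.* From then on $f\le C\varepsilon^2$ by monotonicity, and so $\|X\|\le C\varepsilon$. An outer rotation moves $U_b$ by at most $C\varepsilon$.

Along an inner rotation in group $b$, the only part of $f$ that varies is twice the sum of the squared $(p,q)$ entries of the rotated input matrices. For the zeroth matrix, this entry is $O(\varepsilon^2)$. For the $k$-th matrix, it is $\varepsilon$ times the corresponding entry of $U_bB_kU_b^T$, up to $O(\varepsilon^3)$. Hence, along the rotation,
$$
f=\text{const}+\varepsilon^2\varphi(U_b)+O(\varepsilon^4). \tag{12}
$$
Since $f$ does not increase along the arc, no single rotation of either kind raises $\varphi(U_b)$ by more than $C\varepsilon$ at any point of its arc.

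It remains to see that these small increases cannot accumulate. Whenever $U_b$ is in the shell, (12) shows that some pair has gain at least $c_1\varepsilon^2$. Any rotation executed at such a time therefore lowers $f$ by at least $\delta c_1\varepsilon^2$. As $0\le f\le C\varepsilon^2$, this happens a bounded number of times, independently of $\varepsilon$. Consequently $\varphi(U_b)\le\varphi^*+h/2+C\varepsilon<\varphi^*+h$ forever. $\square$

### 4.4 Further consequences

**Corollary 4.6 (Restarts).** *On the inputs of Theorem 4.1, at least $e^{cn}/2$ random restarts are needed to obtain, with probability $1/2$, a run that $\eta$-misses fewer than $cn$ eigenvectors.*

*Proof.* Apply the union bound. $\square$

**Corollary 4.7 (Inconsistency).** *Fix a method as in Theorem 4.1. There are $m+1$ Gaussian populations on $\mathbb R^n$, with an identifiable common eigenbasis, such that the following holds. When the method is applied to their sample covariances, the probability of $\eta$-missing at least $cn$ common eigenvectors has lower limit at least $1-e^{-cn}$ as the sample sizes grow.*

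*Proof.* Adding multiples of $I$ to the matrices changes neither (1) nor the iterates, so we may make $A_0,\varepsilon A_1,\dots,\varepsilon A_m$ positive definite. Distinct labels give identifiability. With probability tending to one, the sample covariances are within $\varepsilon^3$ of the true ones. $\square$

**Corollary 4.8 (No threshold).** *On the family of Theorem 4.2 there is a nonempty open set of starting points from which every sequence of Jacobi rotations, in any order, keeps a fraction at least $1-\eta$ of the energy off the diagonal forever.*

*Proof.* The objective does not increase along the arc of a Jacobi rotation. Hence $T_h$ is invariant, and $\varphi\ge\varphi^*$ on it. $\square$

## 5 Conclusion

Exact commutativity does not make joint diagonalization safe for local search. Local minima can be almost maximally bad, and a random start can fail with probability exponentially close to one. The reliability seen in practice must therefore come from further structure in the eigenvalues, or from the modest dimensions of typical problems.

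Our constants are far from practical. The block size $m$ is astronomically large, and we have not quantified $c$ or $\varepsilon$. It would be useful to know the smallest dimension, and the smallest number of matrices, for which failure becomes likely.

Cyclic sweeps with $\delta=0$ are covered by Corollary 4.8 but not by Theorem 4.1. Without a threshold, rotations of negligible gain can keep mixing the bases inside the eigenspaces of $A_0$, and our proof of Proposition 4.5 does not apply. Whether these sweeps can also fail with probability close to one remains open.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso and E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, 1997.

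[3] A. Bunse-Gerstner, R. Byers and V. Mehrmann. Numerical methods for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 1993.

[4] J.-F. Cardoso and A. Souloumiac. Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 1996.

[5] C. Doran, M. Faux, S. J. Gates, T. Hübsch, K. Iga, G. Landweber and R. Miller. Codes and supersymmetry in one dimension. *Adv. Theor. Math. Phys.*, 2011.

[6] H. He and D. Kressner. Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.*, 2024.

[7] H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math.*, 2019.

[8] M. Ishteva, P.-A. Absil and P. Van Dooren. Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors. *SIAM J. Matrix Anal. Appl.*, 2013.

[9] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NIPS*, 2016.

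[10] D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.

[11] R. Karasev. Huang's theorem and the exterior algebra. arXiv preprint, 2019.

[12] V. Kuleshov, A. T. Chaganty and P. Liang. Tensor factorization via matrix factorization. *AISTATS*, 2015.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent converges to minimizers. arXiv preprint, 2016.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[15] J. Li, K. Usevich and P. Comon. Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization. *SIAM J. Matrix Anal. Appl.*, 2018.

[16] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[17] B. H. Neumann. On ordered division rings. *Trans. Amer. Math. Soc.*, 1949.

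[18] K. Usevich, J. Li and P. Comon. Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms. *SIAM J. Optim.*, 2020.
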